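# Extrapolation, Lags, and the Limits of Adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the convergence theorems of Milgrom and Roberts (1991) extend when the number of players or goods is unrestricted. Consider games with strategic complementarities, real strategies, and unique best replies, in which all players use one bounded-recall forecasting rule that is correct on constant histories. Play converges in every dominance solvable game of this kind if and only if forecasts never leave the range of the recalled plays. If best replies are also a contraction, a linear rule always converges if and only if it "preserves a trend," a condition that permits negative weights. For tatonnement in which the non-numeraire goods satisfy gross substitutability and have own-price slopes of size at most $K$, we characterize the bounded own-price lags that guarantee convergence. A fixed lag $\tau$ does so if and only if $K\tau\le 1/e$. For $1/e<K\tau\le 1/2$, adjustment to lagged demand is stable in every such affine economy but cycles in some nonlinear one. *JEL* Classification Numbers: C72, C73, D50.

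---

The appeal of the theory of adaptive learning is that it asks so little of the players. Milgrom and Roberts (1991), hereafter MR, showed that in a dominance solvable game it hardly matters how past play is weighted, so long as choices are eventually justified by it. They drew a similar conclusion for markets: under gross substitutes, tatonnement converges however stale each market maker's information about the other prices may be.

Two familiar kinds of behavior lie just outside their guarantees. A firm that has seen its rival charge 5 and then 6 may expect 6.1. A market maker may respond to the excess demand recorded last quarter, which reflects last quarter's price for its own good. MR illustrate their Theorem 12 with delayed demand data, but their equation evaluates the own price at the current date. Strong extrapolation and long own-price lags are well known to be destabilizing. The question is exactly how much of either can be tolerated.

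The traditional answer, going back to Enthoven and Arrow (1956), is to linearize. For linear delay systems, Győri (1992) and So *et al.* (2002) give sufficient conditions for stability in the presence of own lags, the former with the constant $1/e$. Berezansky *et al.* (2014) give sufficient conditions for nonlinear systems. Akian *et al.* (2022) obtain exact spectral conditions for accelerated iteration of affine maps, and remark that these have no known nonlinear analogue. A sufficient condition, however, does not locate the boundary, and we shall see that linear examples put it in the wrong place.

Necessary conditions are available for related questions. Nonnegative coefficients characterize the multistep numerical methods that contract at every step (Spijker, 1983), but convergence is a weaker requirement. Dahleh and Ohta (1988) show that a bound on the sum of absolute weights is necessary for robust stability, but their perturbations may vary over time or have memory. A best reply function has neither freedom.

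We prove three characterizations. The first, which is elementary, says that in dominance solvable games with complementarities a bounded-recall rule may not extrapolate at all. The second treats linear rules when best replies form a contraction, as they do under a dominant diagonal. One might guess that the answer is either stability in linear games or nonnegativity of the weights. Both guesses are wrong. The rule with weights $(5,6,-1)/10$ on the last three plays converges in every linear game of this class and cycles in a nonlinear one. The rule with weights $(1,1,1,-1,1,1,1)/5$ converges in all of them. The third result gives the exact condition on a bounded distribution of own-price lags for tatonnement to converge. It shows that $1/e$ cannot be improved even when demand and lags are fixed over time, and that no positive bound on the mean lag suffices.

Our counterexamples are built by choosing a periodic path and then fitting a game to it. Goujaud *et al.* (2023) use this plan, with paths on a circle, for momentum methods in convex optimization. The new step here is to find paths whose changes are amplified by the learning rule over every horizon at once.

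Section 1 treats games and Section 2 treats price adjustment. Section 3 interprets the results in two of MR's applications, and Section 4 records what remains open.

## 1. Formulation and Main Theorems

Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is a vector of ones, and $z^+=\max(z,0)$. The number $N$ of players or goods is finite but arbitrary.

**Definitions.** A *reply function* is a bounded, continuous, nondecreasing map $b:\mathbf R^N\to\mathbf R^N$ such that $b_n(x)$ does not depend on $x_n$. It is *dominance solvable* if it has only one fixed point. It is *contractive* if $\|b(x)-b(y)\|\le\rho\|x-y\|$ for some $\rho<1$ and all $x,y$.

A game with strategic complementarities, continuous payoffs, compact interval strategy sets, and unique best replies yields a reply function once forecasts are truncated to the strategy sets. Conversely, $b$ gives the best replies in the supermodular game $\Gamma(b)$ with payoffs $-(x_n-b_n(x))^2$ on any sufficiently large interval. By Theorems 10 and 11 of MR, the serially undominated profiles of such a game lie between its least and greatest pure equilibria. This justifies the term "dominance solvable."

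The requirement that $b_n$ ignore $x_n$ is easy to meet. If $f:\mathbf R^M\to\mathbf R^M$ has the other properties, its *double* $b(x',x'')=(f(x''),f(x'))$ is a reply function for $2M$ players. It is contractive if $f$ is.

**Definitions.** A *rule* is a function $F:\mathbf R^m\to\mathbf R$ with $F(c,\dots,c)=c$ for all $c$. It generates forecasts and play by

$$y_n(t)=F(x_n(t-1),\dots,x_n(t-m)),\qquad x(t)=b(y(t)).\tag{1}$$

The rule *converges* for $b$ if $x(t)$ tends to the fixed point from every initial history. It *cycles* if (1) has a nonconstant periodic solution.

**Theorem 1.** *A rule converges for every dominance solvable reply function if and only if*

$$\min_k a_k\le F(a)\le\max_k a_k\quad\text{for all }a\in\mathbf R^m.\tag{2}$$

*If (2) fails, the rule cycles in a game $\Gamma(b)$ that is solved by two rounds of elimination of strongly dominated strategies.*

*Proof.* Sufficiency is MR's interval argument. Let $\bar x=\limsup x(t)$, taken coordinatewise. By (2), $\bar x\le b(\bar x)$. The iterates of $b$ from $\bar x$ therefore increase to the fixed point $x^*$, so $\bar x\le x^*$. Similarly, $\liminf x(t)\ge x^*$.

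For necessity, suppose that $F(a)>\bar a=\max_k a_k$; the other case is symmetric. Then $\underline a=\min_k a_k<\bar a$. Take a prime $P\ge2m$ and a $P$-periodic sequence $u$ in $[\underline a,\bar a]$ whose recalled history is $a$ at one date and $(\underline a,\dots,\underline a)$ at another. The associated forecasts $v(t)$ take both the values $F(a)$ and $\underline a$. For $k=1,\dots,P$, put $U_k(t)=u(t+k)$ and $V_k(t)=v(t+k)$.

Since $P$ is prime and $v$ is not constant, the vectors $V(1),\dots,V(P)$ are distinct. They have the same sum of coordinates, so each exceeds each of the others in some coordinate. Each also exceeds $\bar a\mathbf 1$ in some coordinate. Let $\eta>0$ be smaller than all these excesses, and define

$$f_k(y)=\underline a+\max_t\,(U_k(t)-\underline a)\Big(1-\eta^{-1}\max_j\,(V_j(t)-y_j)^+\Big)^+.$$

The map $f$ is continuous and nondecreasing, and $f(V(t))=U(t)$. Thus the rule cycles for its double $b$. Moreover, $f_k$ takes values in $[\underline a,\bar a]$ and equals $\underline a$ when $y\le\bar a\mathbf 1$. One round of elimination in $\Gamma(b)$ removes all strategies outside $[\underline a,\bar a]$, and the next leaves only $\underline a$. ■

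These games may have very steep best replies, which magnify a small excess in a forecast. Contractive best replies shrink every change in the forecasts, so the rule itself must supply all the amplification.

We study this case for *linear* rules, $F(a)=\sum_k w_ka_k$ with $\sum_k w_k=1$. To cover continuous time as well, let the time set be $\mathbf Z$ or $\mathbf R$. A *kernel* is a finite signed measure $h$ on the nonnegative times, with total mass one and $\int s^2\,d|h|(s)<\infty$. Write $(h*g)(t)=\int g(t-s)\,dh(s)$. A linear rule is a kernel with mass $w_k$ at $k$, and its forecasts are $y=w*x$.

The next lemma says that amplification over short horizons is enough to produce a cycle.

**Lemma 2.** *Let $h$ be a kernel that is not nonnegative. There is a number $L>0$ with the following property. Suppose that $\kappa>1$, that $\nu\ge0$ is a function of bounded support on the positive times, and that $\Phi$ is a finite set of functions of time with bounded support, such that:*

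*(a) $|\varphi(t+\ell)-\varphi(t)|\le\ell+\nu(\ell)$ for all $\varphi\in\Phi$, all $t$, and all $\ell>0$;*

*(b) for each $d>0$ with $d\le L$ or $\nu(d)>0$, some $\varphi\in\Phi$ satisfies*

$$(h*\varphi)(d)-(h*\varphi)(0)\ge\kappa\,(d+\nu(d)).$$

*In continuous time, suppose also that $\nu=0$ and that each $\varphi$ is $C^1$. Then there are a contractive reply function $b$ and a periodic path $u$, which is $C^1$ in continuous time, such that $u=b(h*u)$ and $h*u$ is not constant.*

The Appendix contains the proof. The allowance $\nu$ lets amplification over one horizon be used to produce amplification over another. The only obstacle to this is a set of horizons that protect one another, in the following sense.

**Definitions.** Let $\Lambda$ be a set of positive integers. A sequence $g:\mathbf Z\to\mathbf R$ is *$\Lambda$-increasing* if $g(t+\ell)\ge g(t)$ for all $t$ and all $\ell\in\Lambda$. A linear rule *preserves a trend* if there is a nonempty $\Lambda$ such that $w*g$ is $\Lambda$-increasing whenever $g$ is.

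**Theorem 3.** *A linear rule converges for every contractive reply function if and only if it preserves a trend. If it does not, it cycles for some infinitely differentiable contractive reply function, and an open set of initial histories leads to the cycle.*

*Proof.* Suppose that $w$ preserves $\Lambda$-increasing sequences, with $\Lambda$ nonempty. Let $b$ have modulus $\rho<1$ and fixed point $x^*$. Play is bounded. If it failed to converge, a pointwise limit of its time shifts would be a bounded solution of (1) on all of $\mathbf Z$ other than $x^*$. So let $x$ be any bounded solution on $\mathbf Z$, and put

$$c=\sup\{\|x(t+\ell)-x(t)\|/\ell:\ t\in\mathbf Z,\ \ell\in\Lambda\}.$$

The sequences $ct\pm x_n(t)$ are $\Lambda$-increasing. The rule changes $ct$ only by a constant, so the sequences $ct\pm y_n(t)$ are $\Lambda$-increasing too. Hence $\|y(t+\ell)-y(t)\|\le c\ell$ for $\ell\in\Lambda$. Applying $b$ gives $c\le\rho c$, so $c=0$ and $x$ has period $p=\gcd\Lambda$.

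Now let $g(t)=t$ when $p$ divides $t$, and $g(t)=0$ otherwise. This sequence is $\Lambda$-increasing, so for $\ell\in\Lambda$,

$$0\le(w*g)(t+\ell)-(w*g)(t)=\ell\sum_{k\equiv t\ (\mathrm{mod}\ p)}w_k.$$

Each forecast of the $p$-periodic path $x$ is therefore a convex combination of its values. It follows that $\max_t\|x(t)-x^*\|\le\rho\max_t\|x(t)-x^*\|$, and $x\equiv x^*$.

For the converse, suppose that $w$ preserves no trend. In particular, some weight is negative. Say that a set $A$ of positive integers *exposes* $d$ if there is an $A^c$-increasing $g:\mathbf Z\to[0,1]$ with

$$(w*g)(d)<(w*g)(0).\tag{3}$$

Here $A^c$ is the complement in the positive integers. Any superset of $A$ then exposes $d$ as well.

We first show that if an $A^c$-increasing sequence $g$, bounded or not, satisfies (3), then the finite set $A'=A\cap[1,d+m]$ exposes $d$. Only the values of $g$ on $J=\{-m,\dots,d-1\}$ enter (3), and we may rescale so that they lie in $[0,1]$. Let $\hat g(t)$ be the largest $g(s)$ over those $s\in J$ for which $t-s$ is a possibly empty sum of positive integers outside $A'$. Put $\hat g(t)=0$ if there is no such $s$. Then $\hat g$ is $(A')^c$-increasing. When $t\in J$, every summand is less than $d+m$ and so lies outside $A$. Hence $\hat g=g$ on $J$, as required.

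Call a finite sequence of distinct positive integers a *list* if each term is exposed by the set of its predecessors. Concatenating two lists and deleting repetitions gives a list. Let $A$ be the set of integers that occur in some list. If $A^c$ were nonempty, the hypothesis would provide $d\in A^c$ and, after a time shift, an $A^c$-increasing $g$ satisfying (3). A finite subset of $A$ would expose $d$. That subset lies in one list, to which $d$ could be appended, a contradiction. So every positive integer occurs in a list.

Take a list $d_1,\dots,d_r$ containing every positive integer up to the number $L$ of Lemma 2. Let $g_j$ be a sequence showing that $d_j$ is exposed by its predecessors, and let $\gamma_j=(w*g_j)(0)-(w*g_j)(d_j)>0$. Define

$$\varepsilon_1=1,\qquad\varepsilon_{j+1}=\varepsilon_j\min(1,\gamma_j/2),\qquad\nu(d_j)=\varepsilon_{j+1},$$

with $\nu=0$ off the list. Put $\psi_j(t)=t-\varepsilon_jg_j(t)$.

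The increments of $\psi_j$ over $\ell$ periods are nonnegative. They are at most $\ell$ unless $\ell=d_i$ with $i<j$, and in that case they are at most $\ell+\varepsilon_j\le\ell+\nu(\ell)$. Thus $\psi_j$ satisfies (a). Also,

$$(w*\psi_j)(d_j)-(w*\psi_j)(0)=d_j+\varepsilon_j\gamma_j>d_j+\nu(d_j).$$

Condition (a) survives maxima and minima, so it holds for

$$\varphi_j(t)=\big(\min\{\psi_j(t)+C,\ 3C-t\}\big)^+.$$

This function has bounded support, and for large $C$ it equals $\psi_j+C$ on $[-m,d_j]$. Hence (b) holds for some $\kappa>1$, and Lemma 2 supplies a contractive $b$ and a cycle $u=b(y)$ with $y=w*u$.

Finally, take $\rho'\in(\rho,1)$, where $\rho$ is the modulus of $b$. Replace $b_n(z)$ by the smaller of $\max_tu_n(t)$ and

$$\min_t\Big[u_n(t)+\rho'\big(\max_{j\ne n}(z_j-y_j(t))-\eta\big)^+\Big].$$

Monotonicity and contractivity of $b$ give $u_n(t')-u_n(t)\le\rho\max_{j\ne n}(y_j(t')-y_j(t))^+$. There are finitely many pairs of dates in the cycle. So for small $\eta>0$ the new function equals $u(t')$ whenever $\|z-y(t')\|\le\eta$. Convolve it with a smooth probability density supported in the ball of radius $\eta/2$. The result is a smooth contractive reply function that is constant near each $y(t')$. From any history close enough to the cycle, all later play lies exactly on it. ■

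**Corollary 4.** *If a partial sum $w_1+\dots+w_k$ lies outside $[0,1]$, the rule cycles for some contractive reply function.*

*Proof.* The sequence equal to 0 before date 0 and 1 thereafter is $\Lambda$-increasing for every $\Lambda$. Its forecasts are the partial sums, which begin at 0 and end at 1. If they are $\Lambda$-increasing for a nonempty $\Lambda$, they all lie in $[0,1]$. ■

## 2. Price Adjustment Processes Involving Own-Price Lags

There are $N$ goods and a numeraire. Let $x_n$ be the logarithm of the price of good $n$, and let $q_n(x)$ be its excess demand multiplied by its speed of adjustment.

**Definition.** An *economy with slope $K>0$* is a continuous map $q:\mathbf R^N\to\mathbf R^N$ that has a zero $x^*$ and satisfies the following for every $n$:

(E1) $q_n(x)+Kx_n$ is nondecreasing in every coordinate of $x$;

(E2) $q_n(x+c\mathbf 1)<q_n(x)$ for all $x$ and all $c>0$.

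Condition (E1) combines gross substitutability with a bound on the own-price slope. By homogeneity of demand, (E2) says that a rise in the numeraire's price raises the demand for every other good. Together they make $x^*$ unique.

Let $\mu$ be a probability distribution of own-price lags, with bounded support in $[0,\infty)$. For each $n$, let $G_n$ be any probability distribution on $[0,\infty)^2$ with first marginal $\mu$. Starting from a bounded continuous history on $(-\infty,0]$, prices follow

$$\dot x_n(t)=\int q_n\big(x_n(t-r),\,x_{-n}(t-s)\big)\,dG_n(r,s).\tag{4}$$

When $\mu$ is concentrated at zero, this is the logarithmic counterpart of the process in MR's Theorem 12. When $r=s$, market makers respond to the excess demands recorded in the past:

$$\dot x(t)=\int q(x(t-r))\,d\mu(r).\tag{5}$$

**Theorem 5.** *For given $K$ and $\mu$, the following are equivalent.*

*(i) The equation $\lambda=K\int e^{\lambda r}\,d\mu(r)$ has a real solution.*

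*(ii) In every economy with slope $K$, and for all $G_n$ as above, every solution of (4) converges to $x^*$.*

*(iii) In every economy with slope $K$, every solution of (5) converges to $x^*$.*

*If (i) fails and $K\int r\,d\mu(r)\le1/2$, then (5) converges in every affine economy with slope $K$, but has a nonconstant periodic solution in some nonlinear one.*

*Proof.* Assume (i), so that $\lambda\ge K$. We rewrite (4) as an averaging process, by a change of variables related to the exponential ordering of Smith and Thieme (1990). Normalize $x^*=0$ and put $f(x)=x+q(x)/K$. This map is nondecreasing, with $f_n(c\mathbf 1)<c$ and $f_n(-c\mathbf 1)>-c$ for $c>0$. In particular $\|f(x)\|\le\|x\|$. For $s\ge0$, let

$$g(s)=K\int_{r>s}e^{\lambda(r-s)}\,d\mu(r).$$

Then $g\ge0$ and $\int_0^\infty g=1-K/\lambda$. Define $\xi_n$ by

$$x_n(t)=\int_0^\infty g(s)\,x_n(t-s)\,ds+\frac K\lambda\,\xi_n(t).\tag{6}$$

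The integral in (6) equals $K\int\!\int_{t-r}^te^{\lambda(r-t+\sigma)}x_n(\sigma)\,d\sigma\,d\mu(r)$. By (i), its derivative is $K\xi_n(t)-K\int x_n(t-r)\,d\mu(r)$. Hence (4) becomes

$$\dot\xi_n=\lambda(u_n-\xi_n),\qquad u_n(t)=\int f_n\big(x_n(t-r),x_{-n}(t-s)\big)\,dG_n(r,s).\tag{7}$$

Let $M(t)=\sup_{s\le t}\|x(s)\|$. If $M$ ever exceeded both $M(0)$ and $\|\xi(0)\|$, there would be a date $t>0$ with $\|x(t)\|=M(t)>\|\xi(0)\|$. By (7), $\xi(t)$ is an average of $\xi(0)$ and earlier values of $u$, with positive weight on $\xi(0)$. So $\|\xi(t)\|<M(t)$, and (6) gives $\|x(t)\|<M(t)$, a contradiction.

Thus $c=\limsup\|x(t)\|$ is finite. Suppose that $c>0$. Fatou's lemma and (7) give $\limsup\xi_n\le\limsup u_n\le f_n(c\mathbf 1)<c$. Then (6) gives $\limsup x_n<c$. Similarly $\liminf x_n>-c$ for every $n$, which contradicts the definition of $c$. This proves (ii), of which (iii) is a special case.

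Now suppose that (i) fails. Write

$$\hat\mu(\zeta)=\int e^{-\zeta r}\,d\mu(r),\qquad\Delta(\zeta)=\zeta+K\hat\mu(\zeta).$$

Then $\Delta$ has no real zero, and $\mu$ is not concentrated at zero. If $\Delta$ has a zero $\zeta$ with nonnegative real part, $\operatorname{Re}e^{\zeta t}$ solves (5) for the one-good economy $q(x)=-Kx$, and (iii) fails.

Assume that there is no such zero. Let $v$ solve $\dot v(t)=-K\int v(t-r)\,d\mu(r)$ for $t>0$, with $v(0)=1$ and $v=0$ at negative dates. Since all characteristic roots have negative real parts, this fundamental solution decays exponentially (Hale and Verduyn Lunel, 1993). Its Laplace transform is $1/\Delta$.

We claim that $v$ takes a negative value. Suppose not. If the transform of a nonnegative function has a finite abscissa of convergence, that real point is a singularity (Widder, 1941, Chap. II, Theorem 5b). Since $\Delta$ has no real zero, the transform must converge everywhere. But then $1/\Delta(\zeta)\ge1/\Delta(0)=1/K$ for all real $\zeta<0$, whereas $\Delta(\zeta)\to+\infty$ as $\zeta\to-\infty$. This proves the claim.

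Let $h$ be the kernel with density $-\dot v$ on $(0,\infty)$. Its transform is $\hat h=K\hat\mu/\Delta$. Its distribution function $H$ is zero at negative dates and equals $1-v$ at the others, so $H(s_0)>1$ for some $s_0$. In particular $h$ is not nonnegative.

We verify the conditions of Lemma 2. For $d>0$ and a $C^1$ function $\varphi$ of bounded support,

$$\frac{(h*\varphi)(d)-(h*\varphi)(0)}d=\int\varphi'(s)\,k_d(s)\,ds,\qquad k_d(s)=\frac{H(d-s)-H(-s)}d.\tag{8}$$

Both sides extend continuously to $d=0$, with $k_0(s)=H'(-s)$. Each $k_d$ integrates to one. Each is also negative on a set of positive measure. For $d=0$ this holds because $H$ falls from $H(s_0)$ to 1. For $d>0$ it holds because $H$ is continuous and

$$\sum_{i\ge0}\big[H(s_0+(i+1)d)-H(s_0+id)\big]=1-H(s_0)<0.$$

Therefore $\int|k_d|>1$. For each $d\in[0,L]$ we can choose a continuous $\varphi'$ of bounded support, with $|\varphi'|\le1$, that makes (8) exceed one. Since $k_d$ vanishes beyond $L$, we can add a piece there to make $\int\varphi'=0$, so that $\varphi$ has bounded support. By continuity in $d$ and compactness of $[0,L]$, finitely many such functions satisfy (a) and (b) with $\nu=0$.

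Take $b$ and $u$ from the lemma. Put $x=h*u$ and $q(z)=K(b(z)-z)$. Then $q$ is an economy with slope $K$. The identity $\zeta\hat h=K\hat\mu(1-\hat h)$ shows, on comparing Fourier coefficients, that $\dot x=K\,\mu*(u-x)$. Since $u=b(x)$, this is (5). So $x$ is a nonconstant periodic solution, and (iii) fails.

Last, suppose that $K\int r\,d\mu\le1/2$. A zero $a+i\omega$ of $\Delta$ with $a\ge0$ would have $\omega\ne0$ and

$$|\omega|=K\Big|\int e^{-ar}\sin\omega r\,d\mu(r)\Big|\le|\omega|/2.$$

This is impossible, so the periodic construction applies whenever (i) fails. Furthermore,

$$|\Delta(i\omega)|^2-|K\hat\mu(i\omega)|^2=\omega^2-2K\omega\int\sin\omega r\,d\mu(r)\ge0.$$

By the maximum principle, $|\hat h|\le1$ on the closed right half-plane. An affine economy has the form $q(x)=K(B-I)(x-x^*)$, where $B\ge0$ has row sums less than one. Its characteristic function $\Delta^N\det(I-\hat hB)$ has no zero in that half-plane, so (5) converges. ■

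**Corollary 6.** *Adjustment to excess demand recorded with a fixed lag $\tau$ converges in every economy with slope $K$ if and only if $K\tau\le1/e$.*

*Proof.* For $\tau>0$, condition (i) reads $K\tau=\lambda\tau e^{-\lambda\tau}$. The positive values of the right side fill the interval $(0,1/e]$. For $\tau=0$, take $\lambda=K$. ■

## 3. Applications

**Example 1: Bertrand Oligopoly with Extrapolation.** Let $b$ be a contractive reply function. Linear rules commute with translations, so we may translate until the range of $b$ and any forecasts of interest lie in a compact interval of positive prices. Give the firms zero costs and demands

$$D_n(p)=\exp(-p_n/b_n(p)).$$

The products are substitutes, and each demand becomes weakly less elastic as rival prices rise. The logarithms of profits form a supermodular game, as in MR's Example 2, and the best replies are $b$. The game is therefore dominance solvable, and every process consistent with adaptive learning converges in it.

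Let the firms forecast with weights $(5,6,-1)/10$, and put $W(z)=\sum_kw_kz^k$. Then

$$|W(e^{i\omega})|^2=0.72+0.48\cos\omega-0.2\cos^2\omega\le1.$$

Hence $\det(I-W(z)B)\ne0$ for $|z|\le1$ whenever $B\ge0$ has row sums below one. Every affine game with such a slope matrix is stable, and so is every linearization of a smooth contractive $b$. But $w_1+w_2>1$. By Theorem 3 and Corollary 4, some smooth oligopoly of this form has a price cycle that attracts an open set of histories. No eigenvalue test at a single price vector would reveal it.

**Example 2: Harmless Extrapolation.** Now take the weights $(1,1,1,-1,1,1,1)/5$, and put $Y(z)=1+z+z^2-z^3+z^4+z^5+z^6$. Expansion confirms that

$$\begin{aligned}
Y(z)(1-z^2)&=(z+z^5)(1-z^2)+(1+z^5)(1-z^3),\\
Y(z)(1-z^3)&=(z+z^2+z^6)(1-z^2)+(1+z^4+z^6)(1-z^3).
\end{aligned}$$

Read $z$ as the lag operator. The identities express the two-period and three-period changes in forecasts as nonnegative combinations of such changes in play. The rule thus preserves a trend, with $\Lambda=\{2,3\}$, and converges in every oligopoly of Example 1. Yet it violates (2), so it cycles in a supermodular game solved by two rounds of elimination.

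**Example 3: General Equilibrium with Delayed Demand Data.** The periodic solutions of Theorem 5 occur in exchange economies. Extend $q$ to unnormalized prices by homogeneity, and define the numeraire's excess demand by Walras' law. By Debreu (1974), any continuous homogeneous function obeying that law is the excess demand of an exchange economy on any given compact set of positive prices. Choose a set containing the cycle.

The counterexamples also fit MR's formulation in price levels. Translate so that the cycle and the range of $b$ are positive, and read $q(p)=K(b(p)-p)$ as a function of prices. Each $q_n$ is continuous, decreasing in $p_n$, nondecreasing in the other prices, positive at $p_n=0$, and negative for large $p_n$. The equilibrium is unique. Thus delayed demand data can produce a cycle under their assumptions whenever $1/e<K\tau\le1/2$.

Even rare delays can do so. Let $K\tau>6$, and let the lag be $\tau$ with weight $(K\tau)^{-2}$ and zero otherwise. Any solution of (i) would have $\lambda\ge K$, and so

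$$\lambda\ge K(K\tau)^{-2}\,\frac{(\lambda\tau)^3}{6}\ge\lambda\,\frac{K\tau}6>\lambda.$$

So (i) fails. Since $K$ times the mean lag is $1/(K\tau)<1/2$, some economy cycles. Letting $\tau$ grow makes the mean lag arbitrarily small.

## 4. Discussion

The three classes of games considered here tolerate different learning rules. Linear games tolerate any rule that amplifies no sinusoid. Contractive games tolerate exactly the linear rules that preserve a trend. Dominance solvable games tolerate exactly the rules that never extrapolate. Examples 1 and 2 show that these requirements are distinct. For the largest class, the interval reasoning proposed by MR is as far as a common bounded-recall rule can go.

Several questions remain. Our counterexamples may need many players or goods, and we give no bound on the number in Lemma 2. With a fixed number, more may be tolerated. We have shown that the cycles of Theorem 3 attract nearby histories, but have not shown this for Theorem 5. Unbounded own-price lags are not covered.

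Finally, like the assumptions listed in MR's Example 3, ours place no monotonicity condition on the demand for the numeraire itself. Condition (i) remains sufficient if that demand must rise with the other prices. We do not know whether it remains necessary.

## Appendix: Proof of Lemma 2

Since $h$ is not nonnegative, there is a $C^1$ function $\beta\ge0$ on $\mathbf R$, supported in some interval $[-a,a]$, with $|\beta'|\le1$ and $\gamma=-\int\beta\,dh>0$. Put

$$V=\int s^2\,d|h|(s),\qquad L=\max(4a,\ 64V/\gamma).$$

Let $T$ be a large even integer and let $R=T/2\pi$. We place dates on a circle of circumference $T$. For $0\le\ell\le T/2$, the chord spanning an arc of length $\ell$ has length $c(\ell)=2R\sin(\ell/2R)$, and

$$2\ell/\pi\le c(\ell)\le\ell.$$

Put $D(\ell)=c(\ell)+\nu(\ell)$, with $D(0)=0$. Call a $T$-periodic real function $U$ *admissible* if

$$|U(t+\ell)-U(t)|\le D(\ell)\quad\text{for all }t\text{ and }0<\ell\le T/2,$$

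and if, in continuous time, it is $C^1$. Define

$$Q_U(t,d)=\frac{(h*U)(t+d)-(h*U)(t)}{D(d)},\qquad0<d\le T/2.$$

In continuous time, $Q_U$ extends continuously to $d=0$ by $Q_U(t,0)=(h*U)'(t)$, and we include that value of $d$.

We show that, once $T$ is large, every $d$ has an admissible $U$ with $Q_U(0,d)>1$. For a function $\varphi$ of bounded support, write $\varphi^T(t)=\sum_{i\in\mathbf Z}\varphi(t+iT)$.

*Short horizons.* Fix $\kappa'\in(1,\kappa)$ and let $\varphi\in\Phi$. For large $T$, the function $\varphi^T$ agrees with $\varphi$ on $[-T/2,T/2]$ and satisfies (a) for $\ell\le T/2$. The function $U=\varphi^T/\kappa'$ is then admissible. Indeed, if $\ell\ge\pi\max|\varphi|$, then $c(\ell)\ge2\max|\varphi|$. For smaller $\ell$, we have $\ell\le\kappa'c(\ell)$ once $T$ is large.

Let $d$ and $\varphi$ be as in (b). The increments of $\varphi$ and $\varphi^T$ from $-s$ to $d-s$ coincide for $0\le s\le T/2$. For larger $s$, both are at most $d+\nu(d)$ in size. Since $D(d)\le d+\nu(d)$, for large $T$ we obtain

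$$Q_U(0,d)\ge\frac{\kappa-2|h|((T/2,\infty))}{\kappa'}>1.$$

This bound is independent of $d$. As $\Phi$ is finite, in continuous time it also holds at $d=0$ for some $\varphi$.

*Long horizons.* Let $L<d\le T/2$ and $\nu(d)=0$. Put $\theta=d/2R\le\pi/2$ and $\delta=\theta^2/16$. We use a sine wave with a small dent:

$$U(t)=S(t)-\delta\beta^T(d-t),\qquad S(t)=R\sin\frac{t-d/2}R.$$

To check admissibility, let $t,t'$ be dates at distance $\ell$ along the circle. Let $\alpha,\alpha'$ be the corresponding arguments of the sine, chosen with $\alpha\le\alpha'<\alpha+2\pi$. Then

$$S(t')-S(t)=c(\ell)\cos\frac{\alpha+\alpha'}2.$$

If $\beta^T(d-t)=0$, it follows at once that $U(t')-U(t)\le c(\ell)$. Otherwise, since $d\ge4a$, we may take

$$\alpha\in[\theta/2,\,3\theta/2]\subseteq[\theta/2,\,\pi-\theta/2].$$

On $[\alpha,\alpha+\pi]$ the cosine is then at most $|\cos\alpha|\le\cos(\theta/2)\le1-\theta^2/9$. The dent changes by at most $\delta\ell\le\pi\delta c(\ell)/2$. Hence

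$$U(t')-U(t)\le c(\ell)\Big(1-\frac{\theta^2}9+\frac{\pi\theta^2}{32}\Big)\le c(\ell).$$

Interchanging $t$ and $t'$ shows that $U$ is admissible.

The sine term contributes to $(h*U)(d)-(h*U)(0)$ the amount

$$c(d)\int\cos(s/R)\,dh(s)\ge c(d)-\frac{dV}{2R^2}.$$

The dent contributes

$$-\delta\int\big[\beta^T(s)-\beta^T(d+s)\big]\,dh(s).$$

The bracket equals $\beta(s)$ for $0\le s<T/2-a$, and it is bounded in size by $\max\beta$. So for all large $T$, uniformly in $d$, this contribution is at least

$$\frac{\delta\gamma}2=\frac{\gamma d^2}{128R^2}.$$

Because $d>64V/\gamma$, this gain exceeds the loss $dV/2R^2$. Thus $Q_U(0,d)>1$.

*Fitting the game.* Fix $T$ large enough for both cases. Time shifts and negatives of admissible functions are admissible. The open sets $\{Q_U>1\}$ therefore cover the compact set of pairs $(t\bmod T,\,d)$. Choose a finite subcover $U_1,\dots,U_M$, enlarged so that it is closed under change of sign. By continuity, $\max_kQ_{U_k}\ge1/\rho$ everywhere for some $\rho\in(0,1)$.

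Put $X_k=h*U_k$. For dates $t,t'$ at distance $\ell$ along the circle, and for every $k$,

$$U_k(t')-U_k(t)\le D(\ell)\le\rho\max_j\big(X_j(t')-X_j(t)\big).\tag{9}$$

In particular $X$ is not constant. Using a one-sided form of McShane's (1934) extension formula, define

$$f_k(y)=\min\Big\{\max_tU_k(t),\ \min_t\big[U_k(t)+\rho\max_j\,(y_j-X_j(t))^+\big]\Big\}.$$

The map $f$ is bounded and nondecreasing, with Lipschitz constant $\rho$. At $y=X(t')$, every term in the inner minimum is at least $U_k(t')$ by (9), and the term $t=t'$ equals it. Hence $f(X(t'))=U(t')$. The double $b$ of $f$ and the path $u=(U,U)$ have the required properties. ■

## References

Akian, M., Gaubert, S., Qu, Z., and Saadi, O. (2022). "Multiply Accelerated Value Iteration for Non-symmetric Affine Fixed Point Problems and Application to Markov Decision Processes," *SIAM J. Matrix Anal. Appl.* **43**; arXiv:2009.10427.

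Berezansky, L., Braverman, E., and Idels, L. (2014). "New Global Exponential Stability Criteria for Nonlinear Delay Differential Systems with Applications to BAM Neural Networks," *Appl. Math. Comput.* **243**; arXiv:1309.1790.

Dahleh, M. A., and Ohta, Y. (1988). "A Necessary and Sufficient Condition for Robust BIBO Stability," *Systems Control Lett.* **11**, 271–275.

Debreu, G. (1974). "Excess Demand Functions," *J. Math. Econ.* **1**, 15–21.

Enthoven, A. C., and Arrow, K. J. (1956). "A Theorem on Expectations and the Stability of Equilibrium," *Econometrica* **24**, 288–293.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). "Provable Non-accelerations of the Heavy-Ball Method," arXiv:2307.11291.

Győri, I. (1992). "Stability in a Class of Integrodifferential Systems," in *Recent Trends in Differential Equations*. Singapore: World Scientific.

Hale, J. K., and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. New York: Springer.

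McShane, E. J. (1934). "Extension of Range of Functions," *Bull. Amer. Math. Soc.* **40**, 837–842.

Milgrom, P., and Roberts, J. (1991). "Adaptive and Sophisticated Learning in Normal Form Games," *Games Econ. Behav.* **3**, 82–100.

Smith, H. L., and Thieme, H. R. (1990). "Monotone Semiflows in Scalar Non-quasi-monotone Functional Differential Equations," *J. Math. Anal. Appl.* **150**, 289–306.

So, J. W.-H., Tang, X., and Zou, X. (2002). "Stability in a Linear Delay System without Instantaneous Negative Feedback," *SIAM J. Math. Anal.* **33**, 1297–1304.

Spijker, M. N. (1983). "Contractivity in the Numerical Solution of Initial Value Problems," *Numer. Math.* **42**, 271–290.

Widder, D. V. (1941). *The Laplace Transform*. Princeton, NJ: Princeton Univ. Press.
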